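\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hbeta}{\widehat{\beta}}
\newcommand{\hb}{\widehat{b}}
\newcommand{\hS}{\widehat{S}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Why Self-Training Concentrates: Two Moments and a Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In iterative self-training, each ridge or ridgeless fit supplies the labels for the next one. The main theorem of Wu, Yang and Sun (2026) states that, for overparameterized Gaussian designs, the prediction risk and the effective noise of these fits concentrate around an explicit recursion, uniformly in the penalties. Their proof rests on a characterization of the whole distribution of the ridge estimator, which comes from the convex Gaussian min-max theorem. We give a short, self-contained proof that follows only two moments of the estimator. Gaussian integration by parts determines these moments up to two scalars, and two exact algebraic identities determine the scalars. The resulting recursion is a contraction, so errors do not accumulate. The proof also gives a stronger bound: it controls all iterations at once, removes the dimensional prefactor, and improves the exponent from $p\epsilon^4$ to $p\epsilon^2/\log^3(1/\epsilon)$.
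\end{abstract}

\section{Introduction}\label{sec:intro}

A model that is retrained on its own predictions loses part of the noise it had fitted, and part of the signal as well. \citet{wu2026} quantify both losses in overparameterized linear regression. Their Theorem~4.2 shows that the risk of each iterate is close to a deterministic quantity, from which they derive the $U$-shaped risk curve and the case for early stopping. That theorem concerns two quadratic functions of the estimators. Its proof, however, invokes at every iteration a much deeper result of \citet{han2023}, which describes all Lipschitz functions of a ridge estimator. This leads to the question we address:
\begin{center}
\emph{Can the risk recursion be proved directly from the normal equations?}
\end{center}
The reason to expect so is that a student is an affine function of its teacher, with coefficients independent of the teacher. The first two moments of the student therefore depend only on the first two moments of the teacher. These moments give the expected risk, and Gaussian concentration should do the rest.

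In this paper we carry out that plan, and make three contributions. (i)~We compute the two moments of a single fit by integration by parts. One calculation covers noisy and noiseless labels, and it is uniform down to zero penalty. (ii)~We write the deterministic equivalents as a matrix recursion and show that it contracts in nuclear norm, whether or not the covariances commute. (iii)~We deduce the concentration theorem in full, with the supremum over all penalties and a constant independent of the number of iterations. Beyond integration by parts and chi-square moments, the proof needs two classical Gaussian inequalities, each proved in a few lines in Appendix~\ref{app:tech}. It uses no comparison theorem, local law, leave-one-out expansion or auxiliary sequence model.

\paragraph{Related Work}
Two lines of work bear on ours: one supplies the formulas, the other the tools.

\textbf{Risk of ridge regression and distillation.}
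Sharp risk formulas for a single fit appear in \citet{dobriban2018}, \citet{hastie2022} and \citet{cheng2024}. \citet{han2023} characterize the distribution of the estimator using the convex Gaussian min-max theorem \citep{thrampoulidis2015}; their fixed-point analysis and Gaussian proof take more than twenty pages. \citet{ildiz2025} apply that result to two stages of training, and \citet{wu2026} extend their argument to many stages. This is the only earlier proof of the theorem that we know. \citet{dang2026} obtain asymptotic two-stage formulas for non-Gaussian designs, with fixed positive penalties and commuting covariances. Our one-step formula is the second moment of the sequence-model estimator of Han and Xu, so we claim only its short derivation.

\textbf{Gaussian calculus.}
Combining integration by parts \citep{stein1981} with the Poincar\'e inequality is an established way to find deterministic equivalents \citep{pastur2005,hachem2008}, and we follow it. Differentiating a regression estimator with respect to its design and then applying Stein's formula is the method of \citet{bellec2023} and \citet{bellec2022}. Our concentration step combines the Maurey--Pisier inequality \citep{pisier1986} with a standard grid argument. To bound the inverse of a Gram matrix we test it on an independent random vector, as in \citet{sankar2006}.

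\section{Preliminaries}\label{sec:pre}

We recall the setting of \citet{wu2026}. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_*$ is the nuclear norm, and $\|U\|_{L^k}=(\EE\|U\|^k)^{1/k}$.

\subsection{The linear model and prediction risk}
The initial sample is $Y_0=X_0\beta+E_0$, with signal $\beta\in\RR^p$ and design $X_0\in\RR^{n_0\times p}$. For a test covariance $\Sigma$, the risk of $b\in\RR^p$ is
\[
\cR(b)=(b-\beta)^\top\Sigma(b-\beta).
\]

\subsection{The iterative self-training algorithm}
At iteration $t\ge1$, a fresh design $X_t\in\RR^{n_t\times p}$ receives the labels $Y_t=X_t\hbeta_{t-1}$. Given penalties $\lambda_t\ge0$, the estimators are
\begin{equation}\label{eq:alg}
\hbeta_t=(X_t^\top X_t+p\lambda_tI)^+X_t^\top Y_t,\qquad 0\le t\le K.
\end{equation}
The scaling of the penalty is discussed at the end of Section~\ref{sec:main}. We write $\rho_t=p/n_t$. To treat all iterations alike, we set $\hbeta_{-1}=\beta$, $\sigma_0=\sigma$, and $\sigma_t=0$ for $t\ge1$.

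\subsection{Assumptions}
\begin{assumption}[Independent Gaussian data]\label{ass:gauss}
The rows of $X_t$ are i.i.d.\ $\cN(0,\Sigma_t)$, the noise is $E_0\sim\cN(0,\sigma^2I)$, and $E_0,X_0,X_1,\dots$ are independent.
\end{assumption}

\begin{assumption}[Bounded parameters]\label{ass:bdd}
For some $M>1$ and all $t$,
\[
1+1/M<\rho_t\le M,\qquad
\sigma^2,\ \|\beta\|,\ \|\Sigma\|,\ \|\Sigma_t\|,\ \|\Sigma_t^{-1}\|\le M.
\]
\end{assumption}

These conditions follow from the hypotheses of \citet[Theorem~4.2]{wu2026}, once their bound on the test covariance is included in $M$. The letters $c$ and $C$ denote positive constants that depend only on $M$ and may change from line to line.

\section{Warm-up: Two Moments in the Isotropic Model}\label{sec:warm}

Suppose that $\Sigma=\Sigma_t=I$, $\lambda_t=0$ and $n_t=n\le p-2$, and put $\rho=p/n$. For $t\ge1$ we have $\hbeta_t=P_t\hbeta_{t-1}$, where $P_t$ projects onto a uniformly random $n$-dimensional subspace. Symmetry gives $\EE P_t=I/\rho$, and Pythagoras' theorem gives $\|P_tb\|^2=b^\top P_tb$. Thus each iteration divides both $\EE\hbeta_t$ and $\EE\|\hbeta_t\|^2$ by $\rho$. Since $\EE\tr(X_0X_0^\top)^{-1}=n/(p-n-1)$, we obtain the exact formula
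\[
\EE\cR(\hbeta_t)=\|\beta\|^2\big(1-\rho^{-t-1}\big)+\frac{\sigma^2n}{p-n-1}\,\rho^{-t}.
\]
The general proof has the same shape. Integration by parts takes the place of symmetry, and a ridge version of Pythagoras' theorem fixes the size of the noise.

\section{Main Results}\label{sec:main}

We first recall the deterministic equivalents of \citet{wu2026}, then rewrite them as a recursion for two moments, and finally state the theorem.

\subsection{Deterministic equivalents}

\begin{definition}[Effective parameters]\label{def:eff}
Let $\tau_t$ be the unique positive solution of
\begin{equation}\label{eq:fp}
\frac1{\rho_t}=\frac1p\tr\big((\Sigma_t+\tau_tI)^{-1}\Sigma_t\big)+\frac{\lambda_t}{\tau_t}.
\end{equation}
Set $Q_t=(\Sigma_t+\tau_tI)^{-1}\Sigma_t$, $H_t=(\Sigma_t+\tau_tI)^{-1}Q_t$, and
\[
L_t=\frac{\lambda_t}{\tau_t}+\frac{\tau_t}{p}\tr H_t,\qquad
\gamma_t^2=\frac{\sigma_t^2+\tau_t^2\,\hbeta_{t-1}^\top H_t\hbeta_{t-1}}{L_t}.
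\]
\end{definition}

Existence and uniqueness are checked in Appendix~\ref{app:setup}. Write $Q_{a:b}=Q_aQ_{a-1}\cdots Q_b$, with $Q_{a:a+1}=I$. The deterministic risk $\cR_t^*$ and the deterministic effective noise $D_t^2$ are given by
\begin{align*}
\cR_t^*&=\cR(Q_{t:0}\beta)+\sum_{h=0}^t\frac{D_h^2}{p}\tr\big(Q_{t:h+1}^\top\Sigma\,Q_{t:h+1}H_h\big),\\
L_tD_t^2&=\sigma_t^2+\tau_t^2\beta^\top Q_{t-1:0}^\top H_tQ_{t-1:0}\beta
+\tau_t^2\sum_{h=0}^{t-1}\frac{D_h^2}{p}\tr\big(Q_{t-1:h+1}^\top H_tQ_{t-1:h+1}H_h\big).
\end{align*}

\textbf{A recursion for two moments.}
For $t\ge-1$ define
\[
\mu_t=Q_{t:0}\beta,\qquad
S_t=\mu_t\mu_t^\top+\sum_{h=0}^t\frac{D_h^2}{p}\,Q_{t:h+1}H_hQ_{t:h+1}^\top .
\]
By cyclicity of the trace, the two definitions above read
\begin{equation}\label{eq:readout}
\cR_t^*=\tr(\Sigma S_t)-2\beta^\top\Sigma\mu_t+\beta^\top\Sigma\beta,\qquad
D_t^2=\frac{\sigma_t^2+\tau_t^2\tr(H_tS_{t-1})}{L_t}.
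\end{equation}
Moreover $S_t=Q_tS_{t-1}Q_t+D_t^2H_t/p$, that is,
\begin{equation}\label{eq:rec}
S_t=\Phi_t(S_{t-1})+\frac{\sigma_t^2}{pL_t}H_t,
\qquad\text{where}\quad
\Phi_t(S):=Q_tSQ_t+\frac{\tau_t^2\tr(H_tS)}{pL_t}H_t .
\end{equation}

\subsection{Concentration around deterministic equivalents}

\begin{theorem}[Uniform concentration]\label{thm:main}
Under Assumptions~\ref{ass:gauss} and~\ref{ass:bdd}, let
\[
\cE=\max_{0\le t\le K}\ \sup_{\lambda_0,\dots,\lambda_t\in[0,M]}
\Big(\big|\cR(\hbeta_t)-\cR_t^*\big|+\big|\gamma_t^2-D_t^2\big|\Big).
\]
There is a constant $C=C(M)$ such that, for all $p$, all $K$ and all $\epsilon\in(0,1/2]$,
\[
\PP(\cE>\epsilon)\le3\exp\Big(-\frac{p\epsilon^2}{C\log^3(1/\epsilon)}\Big)\le3\exp\big(-p\epsilon^4/C\big).
\]
\end{theorem}

This contains both inequalities of \citet[Theorem~4.2]{wu2026}, which treat one $t$ at a time and have right-hand side $Cp\exp(-p\epsilon^4/C)$.

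\textbf{How the proof works.}
The proof is in Appendix~\ref{app:proof}. Lemma~\ref{lem:one} shows that one fit transforms second moments as in \eqref{eq:rec}, up to an error of order $p^{-1/2}$. Lemma~\ref{lem:iter} shows that $\Phi_t$ is a contraction, so the error in expectation keeps that order for all $t$. It remains to control fluctuations. Gaussian concentration handles the first $O(\log(1/\epsilon))$ iterations. By then the estimator has norm below $\epsilon$, and its norm never increases.

\textbf{Scaling of the penalty.}
Algorithm~1 of \citet{wu2026} is printed with the penalty $n_t\lambda_t$. Their fixed-point equation \eqref{eq:fp}, however, is that of \citet{han2023}, whose penalty is $p\lambda_t$ as in \eqref{eq:alg}. The two conventions agree for ridgeless fits. In general, the printed algorithm is \eqref{eq:alg} run at $\lambda_t/\rho_t\in[0,M]$. Theorem~\ref{thm:main} therefore covers it, with Definition~\ref{def:eff} evaluated at $\lambda_t/\rho_t$.

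This conversion cannot be omitted. Take $\Sigma=\Sigma_0=I$, $\beta=0$, $\sigma^2=1$ and $\rho_0=2$. Then $\cR_0^*=2/((1+\tau_0)^2-2)$ does not depend on $p$ and is strictly decreasing in $\lambda_0$. By Theorem~\ref{thm:main}, the risk under the penalty $n_0\lambda_0$ concentrates at $\cR_0^*(\lambda_0/2)$, which differs from $\cR_0^*(\lambda_0)$ whenever $\lambda_0>0$.

\section{Conclusions and Discussion}

The risk recursion for self-training can be proved from two moments of the estimator. Each ingredient of the recursion comes from an elementary identity. The equation for $\tau_t$ comes from a trace identity, the formula for $\gamma_t^2$ from Pythagoras' theorem, and stability over iterations from $Q_t^2+\tau_tH_t=Q_t$.

The argument relies on Gaussian designs and on their independence across iterations. It does not recover the distributional theorem of \citet{han2023}, and we have not considered the separate result of \citet{wu2026} on iterated cross-validation. We have not tried to remove the logarithm from the exponent.

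\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{Notation and setup}\label{app:setup}

In this subsection and the next we look at one iteration and drop its index. In particular, $\Sigma$ and $\sigma$ stand here for $\Sigma_t$ and $\sigma_t$.

\paragraph{The effective parameters.}
Equation \eqref{eq:fp} says that $\psi(1/\tau)=n/p$, where
\[
\psi(x)=\lambda x+\frac1p\tr\big(I-(I+x\Sigma)^{-1}\big),\qquad x\ge0.
\]
This function is strictly increasing and satisfies $x/(M+x)\le\psi(x)\le2Mx$. Since $1/M\le n/p<M/(M+1)$, there is a unique solution, and $M^{-2}\le\tau\le2M^2$. Hence
\begin{equation}\label{eq:det}
c\le L\le C,\qquad \|H\|\le C,\qquad \|Q\|\le1-\frac1{1+M^3},\qquad Q^2+\tau H=Q.
\end{equation}
Implicit differentiation gives $d\tau/d\lambda=1/L$, so $\tau$, $H$ and $1/L$ are $C$-Lipschitz in $\lambda\in[0,M]$.

\paragraph{One fit.}
Divide the data by $\sqrt p$. The design and noise become $W=Z\Sigma^{1/2}/\sqrt p$ and $\xi=\sigma g/\sqrt p$, where $Z\in\RR^{n\times p}$ and $g\in\RR^n$ have independent standard Gaussian entries. For a teacher $b\in\RR^p$, put
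\[
y=Wb+\xi,\quad G=(WW^\top+\lambda I)^{-1},\quad P=W^\top GW,\quad v=Gy,\quad \hb=W^\top v,\quad w=b-\hb.
\]
Almost surely $W$ has full row rank. Then $\hb$ is the fit \eqref{eq:alg} and is continuous in $\lambda\in[0,M]$. The supremum defining $\cE$ is therefore unchanged if we restrict to positive penalties, and we do so from now on. All the quantities just defined are then smooth in $(Z,g)$, and they and their derivatives grow at most polynomially.

Differentiating $(WW^\top+\lambda I)v=Wb+\xi$ and $\hb=W^\top v$ gives
\begin{align}
dv&=G\big(W\,db+dW\,w+d\xi-v\,d\lambda\big)-GW\,dW^\top v,\label{eq:dv}\\
d\hb&=P\,db+W^\top G\big(dW\,w+d\xi-v\,d\lambda\big)+(I-P)\,dW^\top v.\label{eq:db}
\end{align}
Note that $\|dW\|+\|d\xi\|\le Cp^{-1/2}(\|dZ\|_F+\|dg\|)$.

\paragraph{Random constants.}
Given a family of at most $p$ of the designs, let
\[
\kappa=1+\|g\|^2/p+\max_t\,p\,\|(Z_tZ_t^\top)^{-1}\|,
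\]
where the maximum runs over the family. The family is a single design in Lemmas~\ref{lem:one} and~\ref{lem:iter}, and an initial segment of the designs in the final proof. The letter $B$ denotes a random variable of the form $C\kappa^j$, with $j$ an absolute constant. It may change from line to line, and it never depends on the penalties. Apply Lemma~\ref{lem:inverse} and the inequality
\begin{equation}\label{eq:max}
\big\|\max_{i\le N}|U_i|\big\|_{L^k}\le N^{1/k}\max_{i\le N}\|U_i\|_{L^k}.
\end{equation}
Since $p^{C/p}$ is bounded, there are constants $c_0$ and $p_0\ge2/c_0$, depending only on $M$, such that
\begin{equation}\label{eq:B}
\|B\|_{L^k}\le C\qquad\text{for }p\ge p_0\text{ and }1\le k\le c_0p.
\end{equation}
We have $0\preceq P\preceq I$ and $\|W^\top G\|^2\le\|G\|\le M\kappa$. Thus $\|v\|,\|\hb\|,\|w\|\le B$ whenever $\|b\|\le B$. Since $\hbeta_t=P_t\hbeta_{t-1}$ for $t\ge1$, we also have, for any family containing the first design,
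\begin{equation}\label{eq:mono}
B\ge\|\hbeta_0\|\ge\|\hbeta_1\|\ge\|\hbeta_2\|\ge\cdots.
\end{equation}

\subsection{The moments of the ridge(less) estimator}

\begin{lemma}[One step]\label{lem:one}
Let $p\ge p_0$ and $\lambda\in(0,M]$. For all deterministic $b\in\RR^p$ and $\sigma\ge0$,
\[
\|\EE P-Q\|\le\frac C{\sqrt p},\qquad
\Big\|\EE\,\hb\hb^\top-\Phi(bb^\top)-\frac{\sigma^2}{pL}H\Big\|_*\le\frac{C(\|b\|^2+\sigma^2)}{\sqrt p}.
\]
\end{lemma}

\begin{proof}
By homogeneity, assume $\|b\|^2+\sigma^2=1$. We write $\approx$ for equality up to an error of at most $C/\sqrt p$, measured in Euclidean norm for scalars and vectors and in nuclear norm for matrices. Let $\hS=\EE\,\hb\hb^\top$, and note that $\EE\hb=(\EE P)b$. Set
\[
m=\frac1p\tr G,\qquad \nu=\|v\|^2,\qquad \bar m=\EE m,\qquad\bar\nu=\EE\nu .
\]
By \eqref{eq:B}, the numbers $\bar m$, $\bar\nu$ and $\|\hS\|_*$ are at most $C$. By \eqref{eq:dv} and $dm=-\frac2p\tr(W^\top G^2dW)$, the gradients of $m$ and $\nu$ in $(Z,g)$ have norm at most $B/\sqrt p$. Lemma~\ref{lem:pisier} then gives
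\begin{equation}\label{eq:var}
\|m-\bar m\|_{L^2}+\|\nu-\bar\nu\|_{L^2}\le C/\sqrt p.
\end{equation}

\textbf{Step 1: Integration by parts.}
Let $x_i\sim\cN(0,\Sigma/p)$ be the rows of $W$, so that $\hb=\sum_ix_iv_i$. Put $u_i=W^\top Ge_i$ and $r=\sum_iv_iu_i=W^\top Gv$. Varying only row $i$ in \eqref{eq:dv} and \eqref{eq:db}, we find
\[
\nabla_{x_i}v_i=G_{ii}w-v_iu_i,\qquad \nabla_{x_i}\hb^\top=v_i(I-P)+wu_i^\top ,
\]
where the $j$th column of the last matrix is $\nabla_{x_i}\hb_j$. Apply Stein's formula $\EE[x_if]=\frac1p\Sigma\,\EE\nabla_{x_i}f$ to $f=v_i$ and to $f=v_i\hb_j$, and sum over $i$:
\begin{align*}
\EE\hb&=\Sigma\,\EE\Big[mw-\frac rp\Big],\\
\hS&=\Sigma\,\EE\Big[mw\hb^\top+\frac\nu p(I-P)+\frac{wr^\top-r\hb^\top}p\Big].
\end{align*}
The terms containing $r$ have norm at most $B/p$. The factors multiplying $m$ and $\nu$ have norm at most $B$, because $\|I-P\|_*\le p$. By \eqref{eq:var} and Cauchy--Schwarz, we may thus replace $m$ and $\nu$ by their means. Substituting $w=b-\hb$ yields
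\begin{align}
(I+\bar m\Sigma)(\EE P)b&\approx\bar m\Sigma b,\label{eq:first}\\
(I+\bar m\Sigma)\hS&\approx\bar m\Sigma\,bb^\top\EE P+\frac{\bar\nu}p\Sigma(I-\EE P).\label{eq:second}
\end{align}

\textbf{Step 2: A trace identity determines $\bar m$.}
Neither $P$ nor $\bar m$ depends on $(b,\sigma)$. Taking $\sigma=0$ and all unit vectors $b$ in \eqref{eq:first}, we get
\begin{equation}\label{eq:EP}
\big\|\EE P-\big(I-(I+\bar m\Sigma)^{-1}\big)\big\|\le C/\sqrt p.
\end{equation}
The trace of $G(WW^\top+\lambda I)=I_n$ is the identity $\tr P+\lambda\tr G=n$. Dividing by $p$ and taking expectations gives $\psi(\bar m)\approx n/p=\psi(1/\tau)$. Both $\bar m$ and $1/\tau$ lie in an interval $[0,C]$, on which $\psi'(x)\ge\frac1p\tr\big(\Sigma(I+x\Sigma)^{-2}\big)\ge c$. Hence $\bar m\approx1/\tau$. Since $(I+\Sigma/\tau)^{-1}=I-Q$, the first claim follows from \eqref{eq:EP}.

We may now replace $\bar m$ by $1/\tau$ and $\EE P$ by $Q$ in \eqref{eq:second}. Multiply on the left by $I-Q$, and use $(I-Q)\Sigma=\tau Q$ and $Q(I-Q)=\tau H$:
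\begin{equation}\label{eq:shape}
\hS\approx Qbb^\top Q+\frac{\tau^2\bar\nu}{p}H.
\end{equation}

\textbf{Step 3: Pythagoras' theorem determines $\bar\nu$.}
We have the identity
\[
\|\hb\|^2+\lambda\|v\|^2=v^\top(WW^\top+\lambda I)v=y^\top Gy.
\]
By the trace of \eqref{eq:shape}, the left side has expectation $\approx b^\top Q^2b+\tau L\bar\nu$. The right side has expectation $b^\top(\EE P)b+\sigma^2\bar m\approx b^\top Qb+\sigma^2/\tau$. Comparing the two and using \eqref{eq:det},
\[
\tau^2\bar\nu\approx\frac{\sigma^2+\tau^2b^\top Hb}{L}.
\]
Inserting this in \eqref{eq:shape} proves the second claim, because $\|H/p\|_*\le C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We restore the iteration index, and $\Sigma$ is again the test covariance. By appending independent copies of $X_K$, we may assume that the iteration runs forever. Fix $q=1-1/(2+2M^3)$. After enlarging $p_0$, \eqref{eq:det} and Lemma~\ref{lem:one} give $\|Q_t\|\le q$ and $\|\EE P_t\|\le q$.

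\begin{lemma}[Expectations at all iterations]\label{lem:iter}
For $p\ge p_0$, all $t\ge0$ and all penalties in $(0,M]$,
\[
\big|\EE\cR(\hbeta_t)-\cR_t^*\big|+\big|\EE\gamma_t^2-D_t^2\big|\le C/\sqrt p,
\qquad \EE\|\hbeta_t\|^2\le Cq^t.
\]
\end{lemma}

\begin{proof}
For $t\ge1$, the matrix $P_t$ is independent of $\hbeta_{t-1}$ and satisfies $P_t^2\preceq P_t$. So $\EE\|\hbeta_t\|^2\le q\,\EE\|\hbeta_{t-1}\|^2$. Together with $\EE\|\hbeta_0\|^2\le C$, this gives the second claim.

If $S\succeq0$, then $\Phi_t(S)\succeq0$. Since $\tau_t\tr H_t\le pL_t$, we also have
\[
\tr\Phi_t(S)\le\tr\big((Q_t^2+\tau_tH_t)S\big)=\tr(Q_tS)\le q\tr S.
\]
Splitting a symmetric matrix $S$ into its positive and negative parts shows that $\|\Phi_t(S)\|_*\le q\|S\|_*$.

Let $\hS_t=\EE\,\hbeta_t\hbeta_t^\top$. Apply Lemma~\ref{lem:one} conditionally on $b=\hbeta_{t-1}$, take expectations, and subtract $\mu_t=Q_t\mu_{t-1}$ and \eqref{eq:rec}. As $\Phi_t$ is linear and $\EE\|\hbeta_{t-1}\|^2\le C$,
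\begin{align*}
\|\EE\hbeta_t-\mu_t\|&\le q\,\|\EE\hbeta_{t-1}-\mu_{t-1}\|+C/\sqrt p,\\
\|\hS_t-S_t\|_*&\le q\,\|\hS_{t-1}-S_{t-1}\|_*+C/\sqrt p.
\end{align*}
Both errors vanish at $t=-1$, so they never exceed $C/((1-q)\sqrt p)$. The first claim follows, because $\EE\cR(\hbeta_t)$ and $\EE\gamma_t^2$ are given by \eqref{eq:readout} with $\EE\hbeta$ and $\hS$ in place of $\mu$ and $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A=A(M)$ be a large constant, fixed at the end; the constants in Parts~1 and~2 do not depend on it. Put
\[
\theta=\frac\epsilon A,\qquad \ell=\log\frac1\theta,\qquad k=\frac{p\theta^2}{\ell},\qquad T=\Big\lceil\frac{2\ell}{\log(1/q)}\Big\rceil .
\]
It suffices to prove
\begin{equation}\label{eq:goal}
\PP(\cE>\epsilon)\le3e^{-k/\ell^2}.
\end{equation}
Indeed, $\ell\le(1+\log_2A)\log(1/\epsilon)$ then gives the first bound of the theorem, and $\epsilon^2\log^3(1/\epsilon)\le1$ gives the second.

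Inequality \eqref{eq:goal} is trivial when $k<\ell^2$. Assume therefore that $k\ge\ell^2$, that is, $p\ge\ell^3/\theta^2$. For large $A$ this ensures $p\ge p_0$, $T<p$, $p^{-1/2}\le\theta$ and $2\le2k\le c_0p$. Define $\kappa$ and $B$ using the designs $Z_0,\dots,Z_T$.

\textbf{Part 1: Iterations $t\le T$.}
Let $F$ be any of the $3(T+1)$ statistics $\cR(\hbeta_t)$, $\gamma_t^2$, $\|\hbeta_t\|$ with $t\le T$. By \eqref{eq:db}, \eqref{eq:mono} and $\|P_t\|\le1$,
\[
\|d\hbeta_t\|\le\|d\hbeta_{t-1}\|+B\big(\|dW_t\|+\|d\xi_t\|+|d\lambda_t|\big),
\]
with the same $B$ for every $t\le T$. Sum these inequalities over $t$. By the chain rule and Cauchy--Schwarz, $F$ has two properties:
\begin{itemize}
\item its gradient in $(g,Z_0,\dots,Z_T)$ has norm at most $B\sqrt{T/p}$ almost everywhere;
\item it is $B$-Lipschitz in $(\lambda_0,\dots,\lambda_T)$ for the distance $\sum_t|\lambda_t-\lambda_t'|$.
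\end{itemize}
For $F=\gamma_t^2$, the second property also uses the Lipschitz bounds stated after \eqref{eq:det}.

By the first property, Lemma~\ref{lem:pisier} and \eqref{eq:B}, every fixed choice of penalties satisfies
\[
\|F-\EE F\|_{L^{2k}}\le C\sqrt{kT/p}\le C\theta .
\]
Now round each penalty up to a multiple of $M/J$, where $J=\lceil(T+1)/\theta\rceil$. By the second property, this changes $F-\EE F$ by at most $B\theta$. The number of pairs of a statistic and a grid point is $3(T+1)J^{T+1}\le e^{C\ell^2}\le e^{Ck}$. Hence \eqref{eq:max} gives
\begin{equation}\label{eq:Delta}
\|\Delta\|_{L^{2k}}\le C\theta,\qquad\text{where}\quad
\Delta:=\max_F\ \sup_{\lambda_0,\dots,\lambda_T}|F-\EE F|.
\end{equation}

\textbf{Part 2: Iterations $t>T$.}
Lemma~\ref{lem:iter} gives $\EE\|\hbeta_T\|\le Cq^{T/2}\le C\theta$. Thus $\|\hbeta_T\|\le\Delta+C\theta$ for all penalties simultaneously. By \eqref{eq:mono}, for all $t>T$ and all penalties,
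\[
|\cR(\hbeta_t)-\cR(0)|+\gamma_t^2\le B\|\hbeta_T\|\le B(\Delta+\theta).
\]
The right side has expectation at most $C\theta$, by \eqref{eq:B} and \eqref{eq:Delta}. So $\cR(\hbeta_t)$ and $\gamma_t^2$ lie within $B(\Delta+\theta)$ of their expectations.

\textbf{Conclusion.}
The two parts and Lemma~\ref{lem:iter} give $\cE\le B(\Delta+\theta)$. By Cauchy--Schwarz, \eqref{eq:B} and \eqref{eq:Delta}, we have $\|\cE\|_{L^k}\le C_1\theta$ with $C_1$ independent of $A$. Choose $A\ge eC_1$. Markov's inequality gives $\PP(\cE>\epsilon)\le(C_1/A)^k\le e^{-k}$, which proves \eqref{eq:goal}.
\end{proof}

\section{Technical Lemmas}\label{app:tech}

Both lemmas are classical. We include their proofs for completeness.

\begin{lemma}[Maurey--Pisier inequality; \citealp{pisier1986}]\label{lem:pisier}
Let $z$ be a standard Gaussian vector, and let $f$ be locally Lipschitz with $\EE|f(z)|<\infty$. For $k\ge2$,
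\[
\|f(z)-\EE f(z)\|_{L^k}\le\frac\pi2\sqrt k\,\|\nabla f(z)\|_{L^k}.
\]
\end{lemma}

\begin{proof}
Let $z'$ be an independent copy of $z$ and put $z_s=z\sin s+z'\cos s$. For each $s$, the vectors $z_s$ and $\dot z_s=dz_s/ds$ are independent standard Gaussians. Almost surely,
\[
f(z)-f(z')=\int_0^{\pi/2}\langle\nabla f(z_s),\dot z_s\rangle\,ds.
\]
Conditioning on $z_s$ shows that the integrand has $L^k$ norm at most $\sqrt k\,\|\nabla f(z)\|_{L^k}$. By Jensen's inequality, $\|f(z)-\EE f(z)\|_{L^k}\le\|f(z)-f(z')\|_{L^k}$, and the claim follows.
\end{proof}

\begin{lemma}[Moments of the inverse Gram matrix]\label{lem:inverse}
Let $Z\in\RR^{n\times p}$ and $g\in\RR^n$ have independent standard Gaussian entries. Suppose that $p\ge(1+1/M)n$ and $k:=\lfloor p/(4M+4)\rfloor\ge1$. Then
\[
\EE\|g\|^{2k}\le p^k,\qquad \big\|p(ZZ^\top)^{-1}\big\|_{L^k}\le C.
\]
\end{lemma}

\begin{proof}
Since $p-n\ge4k$, we have $\EE\|g\|^{2k}=\prod_{j=0}^{k-1}(n+2j)\le p^k$. Let $V=(ZZ^\top)^{-1}$ and $d=p-n+1$. The variable $1/V_{11}$ is the squared distance from the first row of $Z$ to the span of the other rows, so it has the law $\chi_d^2$. By rotation invariance,
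\[
\EE(g^\top Vg)^k=\EE\|g\|^{2k}\;\EE V_{11}^k\le p^k\prod_{j=1}^k\frac1{d-2j}\le\Big(\frac p{2k}\Big)^k.
\]
On the other hand, $g^\top Vg\ge\|V\|\langle u,g\rangle^2$ for a top unit eigenvector $u$ of $V$. Conditioning on $Z$ gives
\[
\EE(g^\top Vg)^k\ge(2k-1)!!\;\EE\|V\|^k\ge(k/e)^k\,\EE\|V\|^k .
\]
Therefore $\|pV\|_{L^k}\le ep^2/(2k^2)\le C$.
\end{proof}

\end{document}
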